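# Convergence of the Wasserstein Posterior via One-Sided Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein posterior is the barycenter of posterior distributions computed on data subsets, each with its likelihood raised to a power. Srivastava, Li and Dunson bounded its risk by a multiple of $(m^{-1}\log^2 m)^{1/\alpha}$, where $m$ is the subset size and $\alpha$ is an identifiability exponent. Their proof uses seven lemmas and rests on a bracketing inequality proved by adaptive truncation, on Bernstein's inequality, and on optimal transport maps. We give a short, self-contained proof that needs none of these tools. Along a decreasing chain of upper brackets all increments are nonpositive, so second moments alone give them sub-Gaussian upper tails. The proof allows independent, non-identically distributed data and any number of subsets, and it removes the convexity assumption on the metric. The printed entropy condition needs a clarification, and we determine exactly the values of its constant for which the theorem holds.

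## 1 Introduction

Divide-and-conquer methods make Bayesian computation feasible for large samples by working on $k$ subsets in parallel. One family of methods raises each subset likelihood to a power of order $k$ and reports a geometric center of the resulting distributions. Minsker et al. (2014) use a median. Srivastava et al. (2015) use the barycenter in Wasserstein space, called the Wasserstein posterior (WASP). The general guarantee for the WASP is Theorem 3.4 of Srivastava, Li and Dunson (2018), hereafter SLD, which covers independent and non-identically distributed (*inid*) data and non-regular models. Finer results are known for scalar functionals in regular models (Li et al., 2017) and for Gaussian white noise (Szabó and van Zanten, 2019).

The difficulty in the general theorem comes from the power. For a fixed power below one, prior mass alone gives a rate (Bhattacharya et al., 2019). For the ordinary posterior, tests can be used (Ghosal et al., 2000; Ghosal and van der Vaart, 2007). The power in the WASP is unbounded, so a subset posterior can be as concentrated as a maximum likelihood estimator. This calls for a uniform bound on the likelihood ratio, as in Shen and Wasserman (2001).

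Earlier work on such bounds has two layers. The first converts Hellinger brackets into moment conditions of Bernstein type for a modified log likelihood ratio (Birgé and Massart, 1993; Wong and Shen, 1995). Kaji (2026) and Han et al. (2026) give recent extensions of this theory. The second layer is a maximal inequality under bracketing, proved by the adaptive truncation of Ossiander (1987); see Pollard (2002). That method stops each chain, separately at each sample point, when its bracket exceeds a threshold, and then balances the thresholds against Bernstein's inequality. SLD adapt the first layer from Wong and Shen and import the second from van de Geer and Lederer (2013, Theorem 8).

Our goal is to prove the theorem of SLD without either layer. First, we bound the likelihood ratio by chaining downward through upper brackets. The increments have one sign, and the inequality $e^z\le 1+z+z^2/2$ for $z\le0$ replaces both the truncation and Bernstein's inequality. Second, we control the normalizing constant by a single negative moment. Third, we pass to the barycenter using only its definition and the triangle inequality.

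Several ingredients are borrowed. Nesting brackets by running minima and counting the resulting chains is standard; see van de Geer and Lederer (2013, Section 6). The one-sided tail bound for variables of constant sign is in Maurer (2003). Replacing the logarithm by a function bounded below follows Birgé and Massart and Wong and Shen. Treating the numerator and denominator separately, with Jensen's inequality for the latter, follows Ghosal et al. and SLD. The barycenter argument is folklore for Fréchet means. The simplification we contribute is to use the sign of the increments to eliminate adaptive truncation, which we have not seen done elsewhere.

## 2 Preliminaries

### 2.1 Wasserstein distance and barycenter

Let $(\Theta,\rho)$ be a complete separable metric space. For probability measures $\mu,\mu'$ with finite second moments, $W_2^2(\mu,\mu')$ is the infimum of $\int\rho^2$ over their couplings. The function $W_2$ is a metric, and
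$$W_2^2(\mu,\delta_{\theta_0})=\int\rho^2(\theta,\theta_0)\,\mu(d\theta).$$
A barycenter of $\mu_1,\dots,\mu_k$ is a minimizer of $\mu\mapsto\sum_j W_2^2(\mu,\mu_j)$. One exists whenever $\Theta$ is compact.

### 2.2 Subset posterior distributions and the WASP

There are $n=km$ independent observations, divided into subsets $Y_{[j]}=(Y_{j1},\dots,Y_{jm})$, $j=1,\dots,k$. The model gives $Y_{ji}$ a jointly measurable density $p_{ji}(y\mid\theta)$. Probabilities and expectations are taken under the true value $\theta_0$. For a prior $\Pi$ and a power $\gamma>0$, set
$$L_j(\theta)=\prod_{i=1}^m\frac{p_{ji}(Y_{ji}\mid\theta)}{p_{ji}(Y_{ji}\mid\theta_0)},\qquad 
\Pi_m(d\theta\mid Y_{[j]})=\frac{L_j(\theta)^\gamma\,\Pi(d\theta)}{\int L_j^\gamma\,d\Pi}.$$
The WASP $\overline\Pi_n(\cdot\mid Y^{(n)})$ is any measurably chosen barycenter of these $k$ distributions.

## 3 Theoretical properties of the WASP

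### 3.1 General convergence rate for *inid* data

The assumptions involve two definitions.

**Definition 1 (Pseudo Hellinger distance).** For vectors $u=(u_1,\dots,u_m)$ and $v=(v_1,\dots,v_m)$ of nonnegative functions, let
$$h^2(u,v)=\frac1m\sum_{i=1}^m\int(\sqrt{u_i}-\sqrt{v_i})^2\,dy.$$
Write $p_{j,\theta}=(p_{ji}(\cdot\mid\theta))_{i\le m}$ and $h_{mj}(\theta,\theta')=h(p_{j,\theta},p_{j,\theta'})$. This distance is at most $\sqrt2$.

**Definition 2 (Local bracketing entropy).** A bracket of width $w$ is a pair of vectors of measurable functions $0\le l\le u$ with $h(l,u)\le w$. It contains $p$ if $l\le p\le u$ pointwise in every coordinate. Let $N$ be the least number of such brackets covering $\{p_{j,\theta}:h_{mj}(\theta,\theta_0)\le r\}$, and put $H_j(w,r)=\log(1+N)$.

Let $\epsilon_m=m^{-1/2}\log m$. We assume the following for all sufficiently large $m$ and all $j$, with positive constants that do not depend on $m$, $k$ or $j$.

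**(A1)** $g_1\gamma m\le n\le g_2\gamma m$.

**(A2)** $h_{mj}^2(\theta,\theta_0)\ge C_L\,\rho^{2\alpha}(\theta,\theta_0)$ for every $\theta\in\Theta$.

**(A3)** (Entropy) A fixed function $\Psi(w,r)$, nonincreasing in $w$ and nondecreasing in $r$, satisfies $H_j\le\Psi$ and
$$J(r):=\int_{D_1r^2/2^{12}}^{D_1r}\sqrt{\Psi(w,r)}\,dw<D_2\sqrt m\,r^2\tag{1}$$
for $c\,\epsilon_m\le r\le2$.

**(A4)** (Prior mass) $\Pi(B_j)\ge\exp(-c_\pi k\log^2m)$, where
$$B_j=\Big\{\theta:\ \frac1m\sum_{i=1}^mE\exp\Big(\kappa\log_+\frac{p_{ji}(Y_{ji}\mid\theta_0)}{p_{ji}(Y_{ji}\mid\theta)}\Big)-1\le\epsilon_m^2\Big\}.$$

**Theorem 1.** *Suppose that (A1)–(A4) hold with $D_1<2^{11}$. There is a constant $C_1$ such that, for all sufficiently large $m$, uniformly in $k$ and $j$,*
$$E\,W_2^2\{\Pi_m(\cdot\mid Y_{[j]}),\delta_{\theta_0}\}\le C_1\Big(\frac{\log^2m}{m}\Big)^{1/\alpha},\tag{2}$$
$$E\,W_2^2\{\overline\Pi_n(\cdot\mid Y^{(n)}),\delta_{\theta_0}\}\le C_1\Big(\frac{\log^2m}{m}\Big)^{1/\alpha}.\tag{3}$$

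These are the two conclusions of SLD's Theorem 3.4. SLD also assume that $\Theta$ is compact, that $\theta_0$ is interior, that (A2) holds for all pairs of parameters, that $D_2<D_1^2/2^{12}$, and that $\rho$ is convex (their (A5)). We need none of these.

The range of $r$ and the bound on $D_1$ require comment. SLD state (1) for all $r>0$ and all sufficiently large $m$, and they leave $D_1$ unrestricted. The next result shows that our formulation loses nothing. It plays no part in the proof of Theorem 1.

**Proposition 2.**

1. *No model satisfies $H_j\le\Psi$ and (1) for all $r>0$ at a single value of $m$.*
2. *If (1) is only required for each fixed $r$ and $m\ge m_0(r)$, then (2) can fail, whatever $D_1$ and $D_2$ are.*
3. *For every $D_1\ge2^{11}$ and $D_2>0$, (2) can fail under (A1)–(A4).*

*The counterexample for parts 2 and 3 satisfies all the other assumptions of SLD.*

Read literally, the printed theorem is thus vacuously true under one order of the quantifiers and false under the other. Its content lies in the reading (A3), where (1) is imposed at the radii $r\gtrsim\epsilon_m$ that SLD's proof uses. Under that reading, Theorem 1 covers every $D_1$ for which the statement is true.

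In particular, it covers the condition actually applied in the proof of SLD's supplementary Lemma 5. That condition is
$$\int_{(dr)^2/2^{12}}^{dr}\sqrt{\Psi(w,r)}\,dw\le (D_2/D_1^2)\,d^2\sqrt m\,r^2$$
for a numerical constant $d<1/4$, and it implies (1) with $d$ in place of $D_1$ and some $D_2<d^2/2^{12}$.

### 3.2 A likelihood ratio inequality

Theorem 1 follows from a finite-sample bound of the type introduced by Wong and Shen (1995). The bound uses none of (A1)–(A4).

**Theorem 3.** *Fix $j$, an integer $S\ge0$, and $0<w_0\le r$. Put $w_s=2^{-s}w_0$ and $H_s=H_j(w_s,r)$. Suppose that $x>0$ and $0<\eta\le1$ satisfy*
$$\sqrt x+\sum_{s=0}^S2^{-s}\sqrt{H_s}\le\eta r\sqrt m.\tag{4}$$
*Then, with probability at least $1-(S+1)e^{-x}$, every $\theta$ with $h_{mj}(\theta,\theta_0)\le r$ satisfies*
$$\frac1m\log L_j(\theta)\le-h_{mj}^2(\theta,\theta_0)+2w_S+12\eta r^2.$$

Appendix A proves Theorems 3 and 1. Appendix B proves Proposition 2.

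## 4 Discussion

A bracket controls an increment in mean square only, and that does not give exponential bounds on both tails. Adaptive truncation is the usual remedy. An upper bound on the likelihood needs just one tail. When the likelihood is approached from above, the tail it needs is the one that mean square controls. The coarsest term of the chain has no fixed sign, but there the logarithm supplies an exponential moment.

The barycenter step uses neither linear structure on $\Theta$ nor independence between subsets. For the same reason it gains nothing from averaging, and the rate in (3) depends on $m$ rather than $n$, as it does in SLD.

## Appendix A. Proofs of Theorems

We fix a subset and suppress $j$, writing $Y_i$, $p_\theta$, $L$, $p_0=p_{\theta_0}$ and $h(\theta)=h_{mj}(\theta,\theta_0)$.

### A.1 Proof of Theorem 3

Operations on vectors of functions act coordinatewise. For $f=(f_1,\dots,f_m)$, let
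$$\mathbb P_mf=\frac1m\sum_{i=1}^mf_i(Y_i),\qquad Pf=E\,\mathbb P_mf,\qquad\|f\|^2=Pf^2.$$
Definition 1 gives
$$\big\|\sqrt{u/p_0}-\sqrt{v/p_0}\big\|\le h(u,v),\qquad P\sqrt{p_\theta/p_0}=1-h^2(\theta)/2.$$

Define $\phi(t)=t-1$ for $0\le t\le1$ and $\phi(t)=\log t$ for $t>1$. This function is increasing and 1-Lipschitz, and $\log t\le\phi(t)\le t-1$. Hence $f=\phi(\sqrt{p_\theta/p_0})$ satisfies
$$\frac1{2m}\log L(\theta)\le\mathbb P_mf,\qquad Pf\le-\frac{h^2(\theta)}2.$$

*Step 1: a decreasing chain.* For each $s\le S$, fix a minimal cover of $\{p_\theta:h(\theta)\le r\}$ by brackets of width $w_s$. Given $\theta$ in this ball, let $u^{(s)}$ be the upper end of a bracket of the $s$th cover that contains $p_\theta$. Set
$$F_s=\min_{0\le t\le s}\phi\Big(\sqrt{u^{(t)}/p_0}\Big),\qquad\Delta_0=F_0,\qquad\Delta_s=F_s-F_{s-1}\quad(s\ge1).$$
Then $F_0\ge\dots\ge F_S\ge f$ and $\|F_s-f\|\le w_s$. In particular $PF_S\le Pf+w_S$, so
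$$\frac1{2m}\log L(\theta)\le\mathbb P_mF_S\le-\frac{h^2(\theta)}2+w_S+\sum_{s=0}^S(\mathbb P_m-P)\Delta_s.\tag{5}$$
As $\theta$ varies, $\Delta_s$ ranges over a nonrandom set of at most $e^{H_0+\dots+H_s}$ vectors.

*Step 2: exponential moments.* Let $\sigma_s=2^{1-s}r$. We claim that
$$P(e^{\lambda\Delta_s}-1-\lambda\Delta_s)\le\lambda^2\sigma_s^2/2\tag{6}$$
for every $\lambda>0$ if $s\ge1$, and for $0<\lambda\le1$ if $s=0$.

For $s\ge1$ we have $f-F_{s-1}\le\Delta_s\le0$, so $\|\Delta_s\|\le w_{s-1}\le\sigma_s$. Then (6) follows from $e^z-1-z\le z^2/2$ for $z\le0$.

For $s=0$ we use
$$e^{\lambda\phi(t)}-1-\lambda\phi(t)\le\lambda^2(t-1)^2/2\qquad(t\ge0,\ 0<\lambda\le1).$$
When $t\le1$, this is the same elementary inequality. When $t>1$, the exponential series bounds the left side by $\lambda^2(t-1-\log t)$, which is at most $\lambda^2(t-1)^2/2$. Since $\|\sqrt{u^{(0)}/p_0}-1\|\le w_0+r\le\sigma_0$, (6) follows.

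*Step 3: a union bound.* Independence, the inequality $y\le e^{y-1}$ and (6) give
$$E\exp\{\lambda m(\mathbb P_m-P)\Delta_s\}\le\exp\{mP(e^{\lambda\Delta_s}-1-\lambda\Delta_s)\}\le e^{m\lambda^2\sigma_s^2/2}.$$
Let $x_s=x+H_0+\dots+H_s$ and take $\lambda=\sigma_s^{-1}\sqrt{2x_s/m}$. For $s=0$ this is below one, because (4) gives $\sqrt{x_0}\le r\sqrt m$. By Markov's inequality,
$$\Pr\big\{(\mathbb P_m-P)\Delta_s>\sigma_s\sqrt{2x_s/m}\big\}\le e^{-x_s}.$$
Sum over the possible vectors $\Delta_s$ and over $s$. Outside an event of probability at most $(S+1)e^{-x}$, the sum in (5) is, for every $\theta$, at most
$$\frac{2\sqrt2\,r}{\sqrt m}\sum_{s=0}^S2^{-s}\Big(\sqrt x+\sum_{t\le s}\sqrt{H_t}\Big)\le\frac{4\sqrt2\,r}{\sqrt m}\Big(\sqrt x+\sum_{t=0}^S2^{-t}\sqrt{H_t}\Big)\le6\eta r^2.$$
Multiplying (5) by two finishes the proof. $\Box$

### A.2 Proof of Theorem 1

Write $\epsilon=\epsilon_m$ and $x=m\epsilon^2=\log^2m$. Set
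$$b=\frac{D_1}{2^{12}},\qquad a=\frac14+\frac b2,\qquad\eta=\frac{1-2a}{14},\qquad K=c_\pi g_2+\frac2\kappa.$$
Since $D_1<2^{11}$, we have $b<a<1/2$. Fix a constant $M\ge\max(c,2/\eta)$ with $\eta M^2\ge K+g_2$; it will be enlarged once in Step 1. Throughout, $m$ exceeds a threshold that does not depend on $j$ or $k$.

*Step 1: checking (4).* Let $M\epsilon\le r\le2$. Choose $S\ge0$ so that $w_0=2^Sar^2$ lies in $(r/2,r]$. Then $w_S=ar^2$.

Put $q=b/a$ and $q'=\min(1,2q)$, and note that $q<q'\le D_1$. The intervals $(qw_s,q'w_s]$, $0\le s\le S$, are disjoint and lie in $[br^2,D_1r]$. On the $s$th interval $\Psi(\cdot,r)\ge H_s$, and its length is at least $(q'-q)2^{-s}r/2$. Therefore
$$\sum_{s=0}^S2^{-s}\sqrt{H_s}\le\frac{2J(r)}{(q'-q)\,r}.\tag{7}$$

Apply (1) at the sample size $m'=\lceil c^2m/M^2\rceil\le m$. This is allowed because $c\,\epsilon_{m'}\le M\epsilon\le r$, and it gives $J(r)\le(2cD_2/M)\sqrt m\,r^2$. Taking $M\ge8cD_2/\{\eta(q'-q)\}$ makes (7) at most $\eta r\sqrt m/2$. Also $\sqrt x=\epsilon\sqrt m\le\eta r\sqrt m/2$. Thus (4) holds.

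*Step 2: the numerator.* Apply Theorem 3 at every integer multiple $r$ of $\epsilon$ in $[M\epsilon,2]$. There are at most $2/\epsilon$ such radii, and $S+1\le2^S\le1/(a\epsilon)$ for each. The exceptional events therefore have total probability at most $2a^{-1}\epsilon^{-2}e^{-x}\le me^{-x}$.

If $h(\theta)>M\epsilon$, one of these radii satisfies $r-\epsilon<h(\theta)\le r$. Then $h^2(\theta)\ge r^2-2r\epsilon\ge(1-\eta)r^2$. Outside the exceptional events, all such $\theta$ satisfy
$$\log L(\theta)\le mr^2(-1+\eta+2a+12\eta)=-\eta mr^2\le-(K+g_2)x.\tag{8}$$

*Step 3: the denominator.* Let $Z=\int L^\gamma d\Pi$. It is almost surely finite, because finitely many brackets cover the model. For $\theta\in B_j$, independence and $y\le e^{y-1}$ give
$$E\,L(\theta)^{-\kappa}\le\exp\big[m\{P(p_0/p_\theta)^\kappa-1\}\big]\le e^x.$$
Let $Q=\Pi(\cdot\mid B_j)$. By (A1), $k\le g_2\gamma$, so (A4) gives $Z\ge e^{-\gamma c_\pi g_2x}\int L^\gamma dQ$. Jensen's inequality for the convex function $t\mapsto t^{-\kappa/\gamma}$ yields
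$$E\,Z^{-\kappa/\gamma}\le e^{\kappa c_\pi g_2x}\int E\,L^{-\kappa}\,dQ\le e^{(\kappa K-1)x}.$$
Hence $Z>0$ almost surely, and Markov's inequality gives
$$\Pr(Z<e^{-\gamma Kx})\le e^{-x}.\tag{9}$$

*Step 4: the risk of a subset posterior.* By (8) and (9), with probability at least $1-(m+1)e^{-x}$,
$$\Pi_m\{h(\theta)>M\epsilon\mid Y_{[j]}\}\le e^{-\gamma g_2x}\le e^{-x},$$
where we used $\gamma g_2\ge k\ge1$. Assumption (A2) and the bound $h^2\le2$ now give
$$E\int\rho^2(\theta,\theta_0)\,\Pi_m(d\theta\mid Y_{[j]})\le\Big(\frac{M^2\epsilon^2}{C_L}\Big)^{1/\alpha}+\Big(\frac2{C_L}\Big)^{1/\alpha}(m+2)e^{-\log^2m}.$$
The second term decays faster than every power of $m$, so for large $m$ it is smaller than the first.

*Step 5: the barycenter.* Write $\mu_j=\Pi_m(\cdot\mid Y_{[j]})$. Use the triangle inequality, and then compare the minimizer $\overline\Pi_n$ with the candidate $\delta_{\theta_0}$:
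$$W_2^2(\overline\Pi_n,\delta_{\theta_0})\le\frac2k\sum_{j=1}^k\big\{W_2^2(\overline\Pi_n,\mu_j)+W_2^2(\mu_j,\delta_{\theta_0})\big\}\le\frac4k\sum_{j=1}^kW_2^2(\mu_j,\delta_{\theta_0}).$$
Taking expectations proves both (2) and (3) with $C_1=8(M^2/C_L)^{1/\alpha}$. $\Box$

**Remark.** Step 1 uses that $\Psi$ does not depend on $m$, as in SLD. If $D_1\le4$ and $D_2<D_1^2/2^{12}$, which includes the case applied in their proof, then $\Psi$ may depend on $m$. Take $a=2^{-9}$ instead, so that $q\le1/2$ and $q'=2q=D_1/4$. Applying (1) at $m$ itself bounds (7) by $2aD_1r\sqrt m\le r\sqrt m/64<\eta r\sqrt m/2$. The rest of the proof is unchanged.

## Appendix B. The range of the entropy condition

We prove Proposition 2. For part 1, every ball contains $\theta_0$, so $\Psi\ge\log2$. Thus $J(r)\ge D_1r(1-2^{-12}r)\sqrt{\log2}$ for small $r$, which contradicts (1) as $r\to0$.

**The model.** Parts 2 and 3 use identically distributed data with $\Theta=[-1/2,1/2]$, the Euclidean metric, $\theta_0=0$ and $\gamma=k$.

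For $\ell\ge2$, put $t_\ell=2^{-\ell}$ and $m_\ell=t_\ell^{-4}$. Divide $[0,1]$ into $m_\ell^2$ equal cells. There are $N_\ell\le m_\ell^{2m_\ell}$ unions of exactly $m_\ell$ cells. Split $(t_\ell,2t_\ell]$ into $N_\ell$ equal intervals, one for each union, and let $A_\theta$ be the union assigned to the interval containing $\theta$. For $\theta\le0$, put $A_\theta=\emptyset$. In all cases the Lebesgue measure satisfies $|A_\theta|\le\theta^4$. Define densities by
$$\sqrt{p_\theta}=\theta_-1_{[-1,0)}+1_{A_\theta}+\beta_\theta1_{[0,1]\setminus A_\theta}+\theta_+1_{(1,2]},\qquad\beta_\theta=\Big(1-\frac{\theta^2}{1-|A_\theta|}\Big)^{1/2},$$
where $\theta_\pm=\max(\pm\theta,0)$. The true density is uniform on $[0,1]$.

The prior has density one on $[-1/2,0]$. It spreads mass $\pi_\ell$ uniformly over $(t_\ell,2t_\ell]$, where $\pi_{\ell+1}=\pi_\ell/(2N_\ell)$ and $\sum_\ell\pi_\ell=1/2$. Each of the $N_\ell$ intervals then has mass $2\pi_{\ell+1}\ge\Pi\{(0,t_\ell]\}$.

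**The assumptions.** Compactness, the interior condition, (A1) and convexity of $\rho$ are clear. Integrating outside $[0,1]$ gives $h^2(p_\theta,p_{\theta'})\ge(\theta-\theta')^2/2$ and $h(\theta)\ge|\theta|$. So (A2) holds for all pairs with $\alpha=1$. With $\kappa=1$, the set $B_j$ contains $[-\epsilon_m/2,0]$, which gives (A4).

Let $\Psi$ be the local bracketing entropy for one observation. It is monotone as required, and it bounds $H_j$ because a bracket can be repeated in every coordinate. We need two estimates, in which $C$ denotes a constant that may change.

First, let $w\le1$. Since $1-\beta_\theta\le|\theta|$, all densities with $|\theta|\le w/2$ fit in one bracket of width $w$. The other parameters lie in at most $\exp(Cw^{-5})$ intervals on which $A_\theta$ is constant. On each interval, $\sqrt{p_\theta(y)}$ is 1-Lipschitz in $\theta$ for every $y$, so $C/w$ brackets suffice. Hence
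$$\Psi(w,r)\le Cw^{-5}\qquad(0<w\le1,\ r>0).\tag{10}$$
In particular, $J(r)$ is finite for every $r$ and $D_1$. This verifies the hypothesis of part 2.

Second, let $h(\theta)\le r\le1/2$. Then $|A_\theta|\le r^4$, and the identity $h^2(\theta)=2(1-|A_\theta|)(1-\beta_\theta)$ gives $1-\beta_\theta\le r^2/2+r^6$. On $[0,1]$, all these densities therefore share a bracket of width $r^2/2+r^6$. Outside $[0,1]$, use a grid of mesh at most $r^6$ for $\theta\in[-r,r]$. This gives
$$\Psi(w,r)\le C\log(1/r)\qquad(w\ge r^2/2+2r^6).\tag{11}$$

If $D_1\ge2^{11}$, the integral $J(r)$ starts at or above $r^2/2$. Using (10) up to $r^2/2+2r^6$ and (11) afterwards, we get
$$J(r)\le Cr^6r^{-5}+CD_1r\sqrt{\log(1/r)}\qquad(r\le1/2).$$
By (10), $J$ is also bounded on $[1/2,2]$. Thus $J(r)=O(r\sqrt{\log m})$ uniformly over $\epsilon_m\le r\le2$, whereas $\sqrt m\,r^2\ge r\log m$ there. So (A3) holds with $c=1$ and any $D_2>0$, as part 3 requires.

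**Failure of the rate.** Take $m=m_\ell$. Almost surely $L\le1$ on $\Theta$, and $L(\theta)<1$ for $\theta<0$. The data in a subset occupy at most $m_\ell$ cells, so $L=1$ on at least one of the $N_\ell$ intervals in $(t_\ell,2t_\ell]$.

As $k\to\infty$ with $m$ fixed, the subset posterior converges in total variation to $\Pi(\cdot\mid L=1)$. By the choice of prior, this limit gives mass at least $1/2$ to $\{\theta>t_\ell\}$. Bounded convergence then provides $k=k_\ell$ such that
$$E\,W_2^2\{\Pi_m(\cdot\mid Y_{[1]}),\delta_0\}\ge t_\ell^2/4=m^{-1/2}/4.$$
Since the theorem places no restriction on $k$, this contradicts (2) as $\ell\to\infty$. $\Box$
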